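# WHEN STABLE CRITICALITY IS STABLE MINIMALITY IN DIRECTIONAL VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we determine the possible Painlevé-Kuratowski limits of the sets of local directional Pareto minima, and of the sets of Mordukhovich critical points, under uniform perturbations of a continuous map between finite dimensional spaces. The ordering cone is closed, convex, pointed and nonzero, and $k$ denotes its codimension. The two families of limits coincide, and are described by a minimum principle, in three situations: $k=0$ and the closed set of directions is arbitrary; the directions generate a convex cone of dimension at least $k+2$; all directions are allowed and there are at least $k+1$ variables. In these situations a point is stable as a critical point exactly when it is stable as a minimum. The equivalence fails when the directions span a space of dimension at most $k$.

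**Keywords:** multiobjective optimization · directional minimality · criticality · stability · Painlevé-Kuratowski convergence

**Mathematics Subject Classification (2010):** 90C29 · 90C31 · 49J52

## 1 Introduction

In this paper we compare the stability of minimality with the stability of criticality in vector optimization. Our starting point is the work of Chelmuş and Durea [4], who give conditions under which a limit of global directional minima of perturbed problems is a minimum, or at least a critical point, of the initial problem. The directional notions come from [5], and related convergence results can be found in [2], [7] and [8]. A guiding idea of [4] is that criticality, being weaker than minimality, should be easier to preserve. We ask how much is gained when one looks at the points which no small perturbation can destroy. Which critical points have nearby critical points in every nearby problem? More generally, which sets are limits of critical sets, and which are limits of sets of local minima?

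For minima, questions of this kind have a long history. Robinson [12] studied the persistence of local minimizing sets of scalar problems, and essential weakly efficient solutions were investigated, together with their genericity, in [14] and [10]. The stability of minima also appears in metric critical point theory [9]. In smooth critical point theory, maxima and saddles persist as well, for topological reasons. We are not aware of an earlier description of the stable critical points for the Mordukhovich constructions used in [4].

We consider a continuous single-valued objective $f$ between finite dimensional spaces, with no geometric constraint. The perturbations are small in the uniform norm, and no bound is imposed on their Lipschitz constants. Call a bounded open set a *trap* if it contains a point whose value cannot be matched or improved on the boundary of the set by moving within the closed convex cone generated by the directions. It is easy to see that a trap contains minima of all nearby maps. Our main result, Theorem 4.7, gives a converse: away from the traps, one locally Lipschitz perturbation removes simultaneously all the minima and all the critical points in any given compact set. Consequently, the limits of critical sets and the limits of sets of minima are the same, namely the closed sets which meet the closure of every trap.

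We prove this for every closed set of directions if the ordering cone is solid. If the ordering cone has codimension $k\ge1$, we prove it for convex cones of directions of dimension at least $k+2$, and for the classical problem, where all directions are allowed, with at least $k+1$ variables. The last bound is optimal. For solid ordering cones we also obtain that the stable directional minima depend only on the closed convex cone generated by the directions.

For a scalar objective, functions without critical points can be glued by taking their pointwise minimum. No such operation is available for vector objectives, and for a nonsolid cone a Lipschitz perturbation has to be linearly open in $k$ components as well. We proceed instead by pushing the critical set along prescribed segments. The use of ordered patches recalls the patchy vector fields of [1]. The self-similar map in Lemma 4.1 is inspired by the Lipschitz quotient maps studied in [3] and [6], and the approximation of monotone maps by open ones [13] is a topological relative of our result.

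The paper is organized as follows. The second section fixes the notation and gives a sufficient condition for noncriticality. In Section 3 we show that traps retain minima and that, in their absence, there exist approximate descent paths. Section 4 contains the constructions, the main theorem, the necessity of a dimensional restriction and some examples. The last section lists the cases which remain open.

## 2 Notation and preliminaries

Throughout, $X=\mathbb R^n$ carries the Euclidean norm $|\cdot|$, its unit sphere is $S_X$, and $Y$ is a finite dimensional space. Open and closed balls are denoted by $B(x,r)$ and $D(x,r)$. We fix a closed convex pointed cone $Q\subset Y$ with $Q\ne\{0\}$. Its positive dual cone is $Q^+$, and $y\le y'$ means $y'-y\in Q$. We also fix a nonempty closed set $L\subset S_X$, with negative polar $L^-$, and we put
$$C=\operatorname{cl}\operatorname{conv}\operatorname{cone}L,\qquad \widehat L=C\cap S_X,\qquad E=\operatorname{span}L,$$
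$$d=\dim E,\qquad k=\dim Y-\dim\operatorname{span}Q.$$
Thus $Q$ is solid exactly when $k=0$. For a sequence of sets, $\operatorname{Liminf}$ and $\operatorname{Limsup}$ are the lower and upper Painlevé-Kuratowski limits.

**Definition 2.1** *Let $g:X\to Y$ be continuous and $x\in X$.*

*(i) We write $x\in\operatorname{DirMin}(g,L)$, and call $x$ a local directional Pareto minimum, if for some neighborhood $U$ of $x$*
$$\big(g(U\cap(x+\operatorname{cone}L))-g(x)\big)\cap-Q=\{0\}.$$

*(ii) If $Q$ is solid, we write $x\in\operatorname{WDirMin}(g,L)$ if, for some $U$, the same intersection with $-\operatorname{int}Q$ in place of $-Q$ is empty.*

*(iii) If $g$ is locally Lipschitz, we write $x\in\operatorname{Crit}(g,L)$, and call $x$ critical, if there is $y^*\in Q^+\setminus\{0\}$ such that*
$$0\in D^*g(x)(y^*)+L^-.$$

Here $D^*$ is the Mordukhovich coderivative. If $\operatorname{cone}L$ is convex, then $L^-=N(\operatorname{cone}L,0)$, and (iii) is the criticality of [4] for an unconstrained problem. In general, $L^-$ is the Fréchet normal cone to $\operatorname{cone}L$ at $0$.

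We use the following facts about a locally Lipschitz map $g$ (see [11, Chapter 1 and Section 5.3]). One has $D^*g(x)(y^*)=\partial(y^*\circ g)(x)$, and this set consists of the limits of Fréchet subgradients of $y^*\circ g$ at points tending to $x$. The map $(x,y^*)\mapsto D^*g(x)(y^*)$ is locally bounded and has closed graph, so $\operatorname{Crit}(g,L)$ is closed. Finally, if $x$ is a local Pareto minimum of $g$ on a closed set $A$, then $0\in\partial(y^*\circ g)(x)+N(A,x)$ for some $y^*\in Q^+\setminus\{0\}$. Taking $A=x+C$, we get
$$\operatorname{DirMin}(g,\widehat L)\subset\operatorname{DirMin}(g,L)\cap\operatorname{Crit}(g,L).\tag{2.1}$$

Our hypotheses will be the following three alternatives:

(H1) $Q$ is solid;

(H2) $\operatorname{cone}L$ is convex and $d\ge k+2$;

(H3) $L=S_X$ and $n\ge k+1$.

We now choose a convenient norm on $Y$. Write $Y=\mathbb R^k\oplus\operatorname{span}Q$, fix $e$ in the relative interior of $Q$, and put
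$$T=[-1,1]^k-e.$$
If $k=0$, then $T=\{-e\}$. The set $T+Q$ is a closed convex neighborhood of $0$. Its Minkowski functional $p$ is sublinear and vanishes on $Q$. Since $Q$ is pointed, $\|y\|=\max\{p(y),p(-y)\}$ is a norm, and its closed unit ball contains $T$. For a vertex $\omega$ of $T$, let
$$Q^+_\omega=\{y^*\in Q^+\mid y^*(\omega)=\min y^*(T)=-1\}.$$
Every nonzero element of $Q^+$ has a positive multiple in one of these sets, and
$$-y^*(y)\le p(y)\le\|y\|\qquad\text{for all }y^*\in Q^+_\omega,\ y\in Y.\tag{2.2}$$

**Definition 2.2** *A locally Lipschitz map $g:X\to Y$ is steep on $R\subset X$ if there is $c>0$ with the following property. For every $x\in R$ and every vertex $\omega$ of $T$ there are points $x'\in x+\operatorname{cone}L$, distinct from $x$ and arbitrarily close to it, such that*
$$y^*(g(x')-g(x))\le-c|x'-x|\qquad\text{for all }y^*\in Q^+_\omega.$$

**Lemma 2.3** *Let $g$ be steep on a neighborhood of $x$. Then $x\notin\operatorname{Crit}(g,L)$. If $Q$ is solid, then $x\notin\operatorname{WDirMin}(g,L)$. If $Q$ is solid or $\operatorname{cone}L$ is convex, then $x\notin\operatorname{DirMin}(g,L)$.*

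**Proof.** Let $y^*\in Q^+_\omega$. If $x^*$ is a Fréchet subgradient of $y^*\circ g$ at a point near $x$, then steepness and the compactness of $L$ give $u\in L$ with $x^*(u)\le-c$. This property passes to the limit, so no $x^*\in\partial(y^*\circ g)(x)$ satisfies $-x^*\in L^-$. Hence $x$ is not critical.

If $Q$ is solid, then $T$ has one vertex and steepness reads $g(x')\le g(x)-c|x'-x|e$. This excludes weak minimality, and therefore minimality. If $\operatorname{cone}L$ is convex, then $L=\widehat L$ and we apply (2.1). □

## 3 Stability of minimality

From now on $f:X\to Y$ is a continuous map. We write
$$z\preceq x\iff z-x\in C\ \text{ and }\ f(z)\le f(x).$$
This relation is closed, reflexive and transitive.

**Definition 3.1** *A bounded open set $V\subset X$ is a trap for $f$ if there is $x\in V$ such that no point $z\in\operatorname{bd}V$ satisfies $z\preceq x$.*

For $L=S_X$, the absence of traps is the minimum principle: $f(V)\subset f(\operatorname{bd}V)+Q$ for every bounded open set $V$.

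**Proposition 3.2** *Let $V$ be a trap for $f$. There is $\varepsilon>0$ such that $V$ meets $\operatorname{DirMin}(g,\widehat L)$ for every continuous $g$ with $\|g-f\|\le\varepsilon$ on $\operatorname{cl}V$.*

**Proof.** Take $x$ as in Definition 3.1. The compact set $f(x)-f(\operatorname{bd}V\cap(x+C))$ has positive distance from $Q$. Hence, for small $\varepsilon$, the nonempty compact set
$$Z=\{z\in\operatorname{cl}V\cap(x+C)\mid g(z)\le g(x)\}$$
lies in $V$. Choose $y^*$ strictly positive on $Q\setminus\{0\}$, and let $\overline z$ minimize $y^*\circ g$ on $Z$. If $z\in V\cap(\overline z+C)$ and $g(z)\le g(\overline z)$, then $z\in Z$, whence $g(z)=g(\overline z)$. □

**Remark 3.3** *The same argument applies to a set-valued perturbation $G$ with closed graph and $\emptyset\ne G(z)\subset D(f(z),\varepsilon)$. One fixes $y\in G(x)$ and minimizes $y^*(w)$ over the pairs $(z,w)\in\operatorname{Gr}G$ with $z\in\operatorname{cl}V\cap(x+C)$ and $w\le y$.*

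We say that an open set is *free of traps* if it contains the closure of no trap.

**Lemma 3.4** *Let $\Omega$ be free of traps, $M\subset\Omega$ be compact, $x\in M$ and $\rho>0$. Let $L_0\subset L$ be a set whose convex conic hull is dense in $C$. Then there are points $z_0=x,z_1,\dots,z_q$ with $z_q\notin M$, and points $\xi_1,\dots,\xi_q\in M$, such that*
$$z_i-z_{i-1}\in\operatorname{cone}L_0\setminus\{0\},\qquad[z_{i-1},z_i]\subset B(\xi_i,\rho),\qquad f(\xi_q)\le\dots\le f(\xi_1).$$

**Proof.** Fix a positive $\delta<\min\{\rho,\operatorname{dist}(M,X\setminus\Omega)\}$. By a chain we mean a finite sequence $x_0=x,x_1,\dots$ with $x_{i+1}\preceq x_i$ and $|x_{i+1}-x_i|\le\delta$. We claim that some chain leaves $M$.

Suppose, by way of contradiction, that the set $R$ of endpoints of chains lies in $M$. By transitivity, a shortest chain with a given endpoint satisfies $|x_i-x_j|>\delta$ for $j\ge i+2$. The lengths of such chains are therefore bounded, and so $R$ is compact. By compactness and Zorn's lemma, there is $\overline z\in R$ such that every point $z'$ of the compact set
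$$Z=\{z'\in R\mid z'\preceq\overline z\}$$
also satisfies $\overline z\preceq z'$. The set $V=\{z\mid\operatorname{dist}(z,Z)<\delta\}$ has its closure in $\Omega$, so it is not a trap. Hence there is $z\in\operatorname{bd}V$ with $z\preceq\overline z$. Take $z'\in Z$ with $|z-z'|=\delta$. Then $z\preceq\overline z\preceq z'$, so $z\in R$, and consequently $z\in Z$. This contradicts $\operatorname{dist}(z,Z)=\delta$, and the claim follows.

Stop such a chain at its first point outside $M$. Approximate each step $x_{l+1}-x_l$ by a sum $v_1+\dots+v_r$ of vectors in $\operatorname{cone}L_0$, and replace the step by $J$ successive copies of $v_1/J,\dots,v_r/J$. Omit zero steps. If the errors are small and $J$ is large, the new polygonal path ends outside $M$, and the part replacing the $l$-th step stays in $B(x_l,\rho)$. On that part we take $\xi_i=x_l$. □

## 4 Stability of criticality for vector optimization problems

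We first work under (H1) or (H2). Put $L_0=L$ if $k=0$. If $k\ge1$, let $L_0$ be the intersection of $L$ with the relative interior of $C$. In both cases $L_0$ spans $E$ and its convex conic hull is dense in $C$.

A map $h$ from $A$ onto $A'$ is called *$c$-co-Lipschitz* if for all $x\in A$ and $v\in A'$ there is $x'\in A$ with $h(x')=v$ and $|x'-x|\le c|v-h(x)|$. Compositions and products of co-Lipschitz maps are co-Lipschitz. The next lemma is needed only for nonsolid cones.

**Lemma 4.1** *Let $k\ge1$. There are $c_0>0$ and a Lipschitz map $H:\mathbb R^{k+1}\times[0,\infty)\to\mathbb R^k$ such that, for every $r\ge0$, the map $H(\cdot,r)$ is $c_0$-co-Lipschitz onto $[-r,r]^k$.*

**Proof.** Let $\zeta(t)=t$ on $[-1,1]$ and $\zeta(t+2)=-\zeta(t)$. This function is Lipschitz and co-Lipschitz onto $[-1,1]$.

The radial map $v\mapsto v|v|_\infty/|v|$ is bi-Lipschitz from $[-1,1]^2$ onto the unit disc, and it commutes with rotations by right angles. Conjugate by this map the clockwise rotation of angle $s\pi/2$, and let $\varphi_s$ be the first component of the resulting homeomorphism of the square. The maps $\varphi_s$, $s\in[0,1]$, are uniformly co-Lipschitz onto $[-1,1]$ and jointly Lipschitz in $s$ and their argument. Moreover, $\varphi_0(v_1,v_2)=v_1$ and $\varphi_1(v_1,v_2)=v_2$.

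Start with $W_1(w)=(\zeta(w_1),\dots,\zeta(w_k))$. For $i=1,\dots,k$ in turn, deform the $i$-th component first along
$$\varphi_s\big(\zeta(w_i),\zeta(w_{k+1})\big),\qquad\text{and then along}\qquad\varphi_s\big(\zeta(w_{k+1}),\zeta(w_i/2)\big).$$
Concatenating these $2k$ homotopies gives maps $W_r$, $r\in[1,2]$, which are jointly Lipschitz in $(w,r)$ and satisfy $W_2(w)=W_1(w/2)$. At each moment the components depend on disjoint groups of variables. Hence the $W_r$ are uniformly co-Lipschitz onto $[-1,1]^k$.

Extend the family to all $r>0$ by $W_{2r}(w)=W_r(w/2)$, and set $H(w,r)=rW_r(w)$ and $H(w,0)=0$. Since $H(2w,2r)=2H(w,r)$, both constants are the same on all dyadic strips. The conclusion follows. □

The basic operation makes a map steep on a set swept by parallel segments, except near their endpoints.

**Lemma 4.2** *Assume (H1) or (H2), and let $g$ be steep on a possibly empty set $R$. Let $A\subset X$ be nonempty and compact, $v\in\operatorname{cone}L_0\setminus\{0\}$ and $Z=A+[0,1]v$. Let $O\supset Z$ and $O'\supset A+v$ be open, and suppose that $y\in Y$ and $a>0$ satisfy*
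$$\sup_{x\in O}p(g(x)-y)<a.$$
*Then there is a locally Lipschitz map $\widetilde g$ which equals $g$ outside $O$, is steep on $(R\cup Z)\setminus O'$, and satisfies $\widetilde g(x)\in\operatorname{conv}(\{g(x)\}\cup D(y,a))$ for all $x$.*

**Proof.** We may assume that $y=0$ and $a=1$. Write $v=\tau u$ with $u\in L_0$, and choose $0\le\theta<\theta'<1$ such that $p\circ g\le\theta$ on $O$. Let $\ell$ be a Lipschitz constant of $g$ on a ball containing $Z+D(0,2)$. Fix $\mu>0$ with $(\theta'-\theta)\mu\ge\ell$, and define
$$\Psi(x)=\max_{s\in[0,\tau]}\{\mu s-\mu'\operatorname{dist}(x-su,A)\}.$$
The function $\Psi$ is $\mu'$-Lipschitz, is bounded above by $\mu\tau$, and is nonnegative on $Z$. If $\Psi(x)\ge0$, every maximizer $s$ satisfies $\operatorname{dist}(x-su,A)\le\mu\tau/\mu'$. We take $\mu'>\mu\tau$ so large that this implies $x\in O$, and implies $x\in O'$ when $s=\tau$. If $s<\tau$, we can use $s+t$ in the definition of $\Psi(x+tu)$. Therefore, for $x\in\{\Psi\ge0\}\setminus O'$ and small $t>0$,
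$$\mu t\le\Psi(x+tu)-\Psi(x)\le\mu't.\tag{4.1}$$

Choose $\kappa>0$ with $\kappa\max\{1,\mu\tau\}\le1-\theta'$, and put
$$\Psi_+=\max\{\Psi,0\},\qquad\lambda=\min\{\Psi_+,1\},\qquad\alpha=\theta'\lambda+\kappa\Psi_+.$$
Then $0\le\alpha\le\lambda$. If $k\ge1$, (H2) gives a linear map $P:X\to\mathbb R^{k+1}$ with $Pu=0$ and $P(E)=\mathbb R^{k+1}$. For a small $\varepsilon>0$, define
$$\widetilde g(x)=(1-\lambda(x))g(x)+H(Px/\varepsilon,\alpha(x))-\alpha(x)e.$$
The term with $H$ is omitted if $k=0$. The sum of the last two terms belongs to $\alpha(x)T$, so $\widetilde g(x)\in(1-\lambda(x))g(x)+\lambda(x)D(0,1)$. On the open set $\{\Psi<0\}$ we have $\widetilde g=g$. It remains to prove steepness on $\{\Psi\ge0\}\setminus O'$.

Take $x$ in this set and a vertex $\omega$ of $T$. Let $z=x+tu$ with $t>0$ small, and denote by $\Delta$ the increments from $x$ to $z$. By (4.1),
$$\Delta\lambda\ge0,\qquad\theta'\Delta\lambda+\kappa\mu t\le\Delta\alpha\le\mu't.$$
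If $k=0$, put $x'=z$. If $k\ge1$, observe that the vector
$$h=H(Px/\varepsilon,\alpha(x))+\Delta\alpha\,(\omega+e)$$
belongs to $[-\alpha(z),\alpha(z)]^k$. Since $Pz=Px$, its distance from $H(Pz/\varepsilon,\alpha(z))$ is $O(t)$. Lemma 4.1 then gives $x'\in z+E$ with
$$H(Px'/\varepsilon,\alpha(z))=h,\qquad|x'-z|=O(\varepsilon t).$$
The implied constants, here and below, do not depend on $x$, $t$ or $\varepsilon$. As $u$ lies in the relative interior of $C$ when $k\geq 1$, for small $\varepsilon$ we have in both cases
$$x'-x\in\operatorname{cone}L,\qquad0<|x'-x|\le2t.$$

Replacing $g(x')$, $\lambda(x')$ and $\alpha(x')$ by their values at $z$ changes $\widetilde g(x')$ by $O(\varepsilon t)$. Thus
$$\widetilde g(x')-\widetilde g(x)=(1-\lambda(z))(g(z)-g(x))-\Delta\lambda\,g(x)+\Delta\alpha\,\omega+O(\varepsilon t).$$
For $y^*\in Q^+_\omega$, relation (2.2) yields
$$y^*(\widetilde g(x')-\widetilde g(x))\le(1-\lambda(z))\ell t-(\theta'-\theta)\Delta\lambda-\kappa\mu t+O(\varepsilon t).$$
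If $\lambda(z)=1$, the first term vanishes. Otherwise $\Delta\lambda\ge\mu t$, and the second term absorbs the first. For small $\varepsilon$ the right-hand side is therefore at most $-\kappa\mu t/2$, and the proof is complete. □

**Definition 4.3** *A route with tolerance $\eta>0$ is a finite sequence $(A_i,v_i,y_i)$, $1\le i\le q$, of nonempty compact sets $A_i\subset X$, vectors $v_i\in\operatorname{cone}L_0\setminus\{0\}$ and values $y_i\in Y$ with the following properties. Writing $Z_i=A_i+[0,1]v_i$, one has $\|f-y_i\|<\eta$ on $Z_i$ and, for $i<q$,*
$$A_i+v_i\subset Z_{i+1},\qquad y_{i+1}\le y_i.$$
*Its start is $Z_1$, its end is $A_q+v_q$, and its support is the union of the $Z_i$.*

The error in the next lemma does not depend on the length of the route.

**Lemma 4.4** *Assume (H1) or (H2). Consider a route with tolerance $\eta$, an open neighborhood $O$ of its support and an open neighborhood $O'$ of its end. Let $g$ be steep on $R$, with $\|g-f\|\le a$ on $O$. Then there is a locally Lipschitz map $\widetilde g$ which equals $g$ outside $O$, is steep on $(R\cup Z_1)\setminus O'$, and satisfies $\|\widetilde g-f\|\le a+3\eta$ on $O$.*

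**Proof.** For $r>0$, put
$$A_i'=A_i+D(0,ir),\qquad Z_i'=A_i'+[0,1]v_i,$$
$$O_i=Z_i'+B(0,r),\qquad O_i'=A_i'+v_i+B(0,r).$$
Then $O_i'\subset Z_{i+1}'$ for $i<q$. For small $r$ we also have $O_i\subset O$, $O_q'\subset O'$ and $\|f-y_i\|<\eta$ on $O_i$. Choose $a+\eta<a_1<\dots<a_q<a+2\eta$. Starting from $g$, apply Lemma 4.2 successively with the data $A_i',v_i,O_i,O_i',y_i,a_i$.

We check its hypothesis at the $i$-th step. The current value at $x\in O_i$ is a convex combination of $g(x)$ and of points $w\in D(y_j,a_j)$ with $j<i$. We have $p(g(x)-y_i)\le a+\eta$. Since $y_j-y_i\in Q$, we also have $p(w-y_i)\le a_j$. Both bounds are smaller than $a_i$, as required.

By induction, after the $i$-th step the map is steep on $(R\cup Z_1)\setminus O_i'$. Its final value at $x$ is a convex combination of $g(x)$ and of points of those balls $D(y_i,a_i)$ for which $x\in O_i$. These balls lie in $D(f(x),a+3\eta)$. □

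If finitely many routes with tolerance $\eta$ have pairwise disjoint supports, we may use disjoint neighborhoods $O$. Applying the lemma to all of them then increases the uniform error by at most $3\eta$ in total.

**Proposition 4.5** *Assume (H1) or (H2). Let $\Omega$ be free of traps and $M\subset\Omega$ be compact. Then $f$ can be approximated, uniformly on $X$, by locally Lipschitz maps which are steep on $M$.*

**Proof.** Fix $\varepsilon>0$, a locally Lipschitz map $f_0$ with $\|f_0-f\|\le\varepsilon$ on $X$, and a compact set $M'\subset\Omega$ with $M\subset\operatorname{int}M'$. Choose a basis $u_1,\dots,u_d\in L_0$ of $E$ and complete it to a basis of $X$. We use coordinates with respect to this basis.

Take a coordinate grid of mesh $\delta$, and let $\Pi_1,\dots,\Pi_\nu$ be its closed cells which meet $M$. For small $\delta$, these cells lie in $M'$ and the oscillation of $f$ on each of them is less than $\varepsilon$. Put $\eta=\varepsilon/\nu$. Choose a positive $\rho<\operatorname{dist}(M,X\setminus M')$ such that
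$$\|f(x)-f(\xi)\|<\eta\qquad\text{whenever }\xi\in M',\ |x-\xi|\le2\rho.\tag{4.2}$$

We define two families of routes.

The first family has one route for each cell $\Pi$. For $1\le i\le d+1$, let $Z_i$ be the face of $\Pi$ on which the first $i-1$ coordinates are maximal. For $i\le d$, let $A_i$ be the face of $Z_i$ on which the $i$-th coordinate is minimal, and let $v_i=\delta u_i$. Take all $y_i$ equal to one value of $f$ on $\Pi$. This route has tolerance $\varepsilon$, its start and support are $\Pi$, and its end is the face $\Pi'=Z_{d+1}$. According to the parities of the positions of the cells, these routes split into $2^n$ classes, each having pairwise disjoint supports.

For the second family, subdivide the grid to a mesh $\delta'$ so small that the boxes
$$G_x=x+\sum_{i=1}^n[-\delta',\delta']u_i$$
have diameter less than $\rho$. For every $j$ and every vertex $x\in\Pi_j'$ of the fine grid, apply Lemma 3.4 in $M'$, starting from $x$, and set
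$$A_i=G_x+z_{i-1}-x,\qquad v_i=z_i-z_{i-1},\qquad y_i=f(\xi_i).$$
By (4.2), this is a route with tolerance $\eta$. Its start contains $G_x$, its end is disjoint from $M$, and its support lies in $G_x+E$. Group these routes according to $j$ and to the residues modulo $3$ of the last $n-d$ coordinates of $x/\delta'$. There are at most $3^n\nu$ classes, and within each class the sets $G_x+E$ are pairwise disjoint.

The union $G$ of the interiors of the boxes $G_x$ contains all the faces $\Pi_j'$. Starting from $f_0$, apply Lemma 4.4 to the first family, class by class, with $O'=G$. The resulting map is steep on $M\setminus G$. Then apply the lemma to the second family, class by class, with $O'=X\setminus M$. The final map $g$ is steep on $M$, and
$$\|g-f\|\le\varepsilon+3\cdot2^n\varepsilon+3\cdot3^n\nu\eta=(1+3\cdot2^n+3^{n+1})\varepsilon.$$
Since $\varepsilon$ is arbitrary, the conclusion follows. □

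Lemma 4.1 uses one spare variable to change the frequency of its oscillations. When $n=k+1$ no such variable is available. In the next proof we create all the oscillations on the walls of a grid and transport them along a forest of cubes.

**Proposition 4.6** *The conclusion of Proposition 4.5 also holds under (H3).*

**Proof.** The only case not yet covered is $n=k+1\ge2$. Choose $\varepsilon$, $f_0$, $M'$, the cells $\Pi_1,\dots,\Pi_\nu$, $\eta=\varepsilon/\nu$ and $\rho$ as in the preceding proof, using the standard basis. Subdivide the grid into closed cubes of side $h$ and diameter less than $\rho$. Below, "cube" always refers to this fine grid.

*Step 1: the forest.* Apply Lemma 3.4 in $M'$, starting from a point of $\Pi_j$, and follow the cubes met by the resulting path. After erasing loops, we obtain a sequence of distinct cubes in which consecutive cubes share a facet. The first cube lies in $\Pi_j$ and the last is disjoint from $M$. By (4.2), the cubes carry $Q$-nonincreasing values, each within $\eta$ of $f$ on its cube.

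Process these sequences in the order $j=1,\dots,\nu$. Label the cubes $K$ of the $j$-th sequence until reaching one which is already labeled. The label consists of the corresponding value $y_K$ and the number
$$a_K=6\varepsilon+2(\nu-j)\eta.$$
The successor $\sigma K$ is the next cube of the sequence. The last cube of a sequence receives no successor.

Each $\Pi_j$ now contains a labeled cube. Give all remaining cubes $K\subset\Pi_j$ the number $a_K=4\varepsilon$ and a common value $y_K\in f(\Pi_j)$. For $\sigma K$ choose a cube of $\Pi_j$ which shares a facet with $K$ and is closer, in the adjacency graph of $\Pi_j$, to the previously labeled cubes.

The successor relation has no cycles, and every cube meeting $M$ has a successor. Moreover,
$$\|f_0-y_K\|\le2\varepsilon\ \text{ on }K,\qquad4\varepsilon\le a_K\le8\varepsilon,\qquad p(y_K-y_{\sigma K})+a_K\le a_{\sigma K}.\tag{4.3}$$
For the last inequality, note that $p(y_K-y_{\sigma K})=0$ along a sequence and between two of the remaining cubes. Where a sequence joins an earlier one, the values differ by at most $2\eta$ and $a_K$ increases by at least $2\eta$. Where a remaining cube joins a sequence, the same holds with $2\varepsilon$.

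Let $\mathcal K$ be the family of cubes having a successor, and let $N$ be their union. For $K\in\mathcal K$, call $F_K=K\cap\sigma K$ its exit facet, and denote by $\Sigma_K$ the union of its other facets. A facet of a cube in $\mathcal K$ which is not the exit facet of any cube is called a wall.

*Step 2: expanding sets along the forest.* For $x\in K$, consider the ray from the center of $\sigma K$ through $x$. It enters $K$ through $F_K$. Let $\beta(x)$ be its last point in $K$. Then $\beta$ is a Lipschitz retraction of $K$ onto $\Sigma_K$, and its restriction to $F_K$ is bi-Lipschitz onto $\Sigma_K$. It is also co-Lipschitz on $K$, as one sees by keeping the relative position along the segment fixed.

We define $b:N\to Y$ and $a:N\to\mathbb R$. On the walls and on all faces of dimension $n-2$, set $(b,a)=(f_0,\varepsilon)$. Treat the cubes of $\mathcal K$ in an order in which predecessors come first. When $K$ is reached, $(b,a)$ is already defined on $\Sigma_K$. With $\ell>0$ a Lipschitz constant of $f_0$ on $N$, put, for $x\in K$,
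$$\lambda(x)=\frac{\ell|x-\beta(x)|}{2\varepsilon+\ell|x-\beta(x)|},\qquad(b,a)(x)=(1-\lambda(x))\,(b,a)(\beta(x))+\lambda(x)\,(y_K,a_K).$$
This leaves the values on $\Sigma_K$ unchanged and defines Lipschitz maps on $N$. By induction, on every $K\in\mathcal K$,
$$p(b-y_K)+a<a_K,\qquad\varepsilon\le a\le8\varepsilon,\qquad\|b-f_0\|\le4\varepsilon.\tag{4.4}$$
Indeed, these relations hold on the walls of $K$ by (4.3). They pass from a predecessor to its exit facet by the last inequality in (4.3). The first two extend from $\Sigma_K$ to $K$ because $0\le\lambda<1$. For the third, the definition of $\lambda$ gives
$$\|b(x)-f_0(x)\|\le(1-\lambda(x))\big(4\varepsilon+\ell|x-\beta(x)|\big)+2\varepsilon\lambda(x)=4\varepsilon.$$

*Step 3: the oscillating part.* Let $J$ be a large integer. For $x$ on a facet of the grid, at least one of the $n$ numbers $\operatorname{dist}(2Jx_i/h,2\mathbb Z)$ is zero. Arrange them in increasing order and discard the first. This gives a point of the simplex $\{0\le s_1\le\dots\le s_k\le1\}$. Composing with a fixed bi-Lipschitz homeomorphism of this simplex onto $[-1,1]^k$, we obtain a Lipschitz map $\chi_0$ on the union of the facets.

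The restriction of $\chi_0$ to each facet is $O(1/J)$-co-Lipschitz onto $[-1,1]^k$. To see this, keep the order of the $k$ free numbers and move each coordinate within its interval of length $h/(2J)$.

Set $\chi=\chi_0$ on the walls and on the faces of dimension $n-2$. Extend it to successive cubes by $\chi=\chi\circ\beta$. By the properties of $\beta$, the resulting Lipschitz map is $O(1/J)$-co-Lipschitz onto $[-1,1]^k$ on every facet and on every cube of $\mathcal K$. The implied constants may depend on the forest, but not on $J$. Define
$$g=b+a(\chi-e).$$
By (4.4), $\|g-f_0\|\le12\varepsilon$ on $N$. Extend $g-f_0$ to a Lipschitz map on $X$ with the same bound. Then $\|g-f\|\le13\varepsilon$ on $X$.

*Step 4: steepness.* Let $x\in M$. Following successors as long as $x$ belongs to the exit facet, we find $K\in\mathcal K$ with $x\in K\setminus F_K$. Move from $x$ a small distance $t$ towards the center of $\sigma K$, reaching $z\in K$. Then $\beta(z)=\beta(x)$ and $\chi(z)=\chi(x)$. The increment $\Delta\lambda$ is bounded below by a fixed positive multiple of $t$. By (4.4) and compactness, $\Delta a\ge0$ and
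$$p(-\Delta b)-\Delta a=\Delta\lambda\,\big[p(b(\beta(x))-y_K)+a(\beta(x))-a_K\big]\le-ct,$$
where $c>0$ does not depend on $x$ or $J$.

Given a vertex $\omega$ of $T$, choose $x'\in K$ such that
$$\chi(x')=\frac{a(x)\chi(x)+\Delta a\,(\omega+e)}{a(z)},\qquad|x'-z|=O(t/J).$$
This is possible because the prescribed value belongs to $[-1,1]^k$ and differs from $\chi(z)$ by $O(t)$. Since $b$ and $a$ are Lipschitz and independent of $J$,
$$g(x')-g(x)=\Delta b+\Delta a\,\omega+O(t/J).$$
For $y^*\in Q^+_\omega$, relation (2.2) gives $y^*(g(x')-g(x))\le-ct+O(t/J)$. Thus $g$ is steep on $M$ when $J$ is large. □

We can now prove the main result.

**Theorem 4.7** *Assume (H1), (H2) or (H3). Let $f:X\to Y$ be continuous and $S\subset X$ be closed, possibly empty. The following assertions are equivalent:*

*(i) $S$ meets the closure of every trap for $f$;*

*(ii) there are continuous maps $f_j\to f$, locally uniformly, with $\operatorname{Limsup}\operatorname{DirMin}(f_j,L)\subset S$;*

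*(iii) there are locally Lipschitz maps $f_j\to f$, locally uniformly, with $\operatorname{Limsup}\operatorname{Crit}(f_j,L)\subset S$;*

*(iv) there are locally Lipschitz maps $f_j\to f$, uniformly on $X$, such that both $\operatorname{DirMin}(f_j,L)$ and $\operatorname{Crit}(f_j,L)$ converge to $S$ in the Painlevé-Kuratowski sense.*

*Under (H1), one can require in (iv) that $\operatorname{WDirMin}(f_j,L)$ converge to $S$ as well.*

**Proof.** Clearly, (iv) implies (ii) and (iii). If $V$ is a trap, Proposition 3.2 and (2.1) show that the sets in (ii), respectively (iii), meet $V$ for all large $j$. Their upper limit therefore meets $\operatorname{cl}V$. So each of (ii) and (iii) implies (i).

Assume (i). Then $X\setminus S$ is free of traps. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, put
$$M_j=\{x\in D(0,j)\mid\operatorname{dist}(x,S)\ge1/j\}.$$
Propositions 4.5 and 4.6 give locally Lipschitz maps $g_j$ which are steep on $M_j$ and satisfy $\|g_j-f\|\le1/j$.

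Choose a finite $1/j$-net $S_j$ in $S\cap D(0,j)$. Using cut-off functions supported in small disjoint closed balls which do not meet $M_j$, modify $g_j$ so that it becomes constant near each point of $S_j$. If the balls are small enough, the resulting map $f_j$ satisfies $\|f_j-f\|\le2/j$.

Every point of $S_j$ is a local directional minimum and a critical point of $f_j$. Hence all the lower limits under consideration contain $S$. By Lemma 2.3, none of the sets under consideration meets $\operatorname{int}M_j$. Each point outside $S$ has a neighborhood contained in $M_j$ for all large $j$, so all the upper limits are contained in $S$. □

We call $\overline x$ a *stable minimum* of $f$ if $\overline x\in\operatorname{Liminf}\operatorname{DirMin}(f_j,L)$ for every sequence of continuous maps converging locally uniformly to $f$. We call it a *stable critical point* if $\overline x\in\operatorname{Liminf}\operatorname{Crit}(f_j,L)$ for every such sequence of locally Lipschitz maps.

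**Corollary 4.8** *Assume (H1), (H2) or (H3). A point is a stable critical point of $f$ if and only if it is a stable minimum, and this happens if and only if each of its neighborhoods contains a trap. In particular, for a solid ordering cone, the stable minima with respect to $L$ and to $\widehat L$ are the same.*

**Proof.** If every neighborhood of $\overline x$ contains a trap, apply Proposition 3.2 and (2.1). Otherwise some ball $B(\overline x,r)$ contains no trap, and Theorem 4.7 applies to $S=X\setminus B(\overline x,r)$. For the last assertion, observe that traps depend on $L$ only through $C$. □

A dimensional restriction is unavoidable.

**Proposition 4.9** *If $d\le k$, then $\operatorname{Crit}(g,L)=X$ for every locally Lipschitz map $g$, while there is a linear map without local directional minima. Hence, for $L=S_X$, assertions (ii) and (iii) of Theorem 4.7 are equivalent for all $f$ and $S$ if and only if $n>k$.*

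**Proof.** Let $g$ be differentiable at $x$, with derivative $A$. We claim that the convex cone $A(C)+Q$ is not $Y$. Otherwise, the composition of $A|_E$ with the projection onto $\mathbb R^k$ is surjective, and hence injective, as $d\le k$. Writing $-e=Av+q$ with $v\in C$ and $q\in Q$, we get $v=0$. Then $-e\in Q$, which is impossible.

So some $y^*\ne0$ is nonnegative on $A(C)+Q$. This means that $y^*\in Q^+$ and $-A^*y^*\in L^-$. Since $A^*y^*\in\partial(y^*\circ g)(x)$, the point $x$ is critical. By Rademacher's theorem and the closedness of the critical set, every point is critical.

On the other hand, for $u\in L$, the map $f(x)=-\langle u,x\rangle e$ has no local directional minimum. For this map and $S=\emptyset$, (ii) holds and (iii) fails. □

**Example 4.10** Let $X=\mathbb R^2$.

(a) Take $Q=\mathbb R^2_+$, $L=S_X$ and $f(x)=(x_1,-x_1+x_2^r)$. For $r=2$ and for $r=3$ the critical set is the line $x_2=0$. If $r=2$, every ball centered on this line is a trap, so the whole line is stable. If $r=3$, the map is nonincreasing in the direction $(0,-1)$. There are no traps, and every closed subset of $X$, including the empty set, is a limit of critical sets.

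(b) Take $Q=\mathbb R_+$, $L=\{(\pm1,0),(0,\pm1)\}$ and $f(x)=2|x_1-x_2|+x_1+x_2$. Every point of the diagonal is a strict minimum along the coordinate directions. None is stable, since $C=X$ and $f$ decreases everywhere in the direction $(-1,-1)$.

(c) Take $Q=\mathbb R_+$, $L=S_X$ and $f(x)=-|x|^2$. There are no traps, so the origin is not a stable critical point. However, every sufficiently close locally Lipschitz function has a local maximum, and thus a Clarke critical point, near the origin. Theorem 4.7 is therefore false for the Clarke subdifferential.

## 5 Concluding remarks

Under the hypotheses of Theorem 4.7, passing from minimality to criticality produces no new stable points and no new limit sets. This also covers equality constraints at variable levels. For $Q=\mathbb R_+\times\{0\}^k$ and $L=S_X$, the minima are the local minimizers of the first component on the level sets of the others, and the critical points are the corresponding Fritz John points. The condition $n>k$ then says that there are more variables than constraints.

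For nonsolid ordering cones two cases remain open: convex cones of directions with $d=k+1$ and $L\ne S_X$, and nonconvex cones of directions with $d>k$. We have not treated a set-valued limit objective or a fixed geometric constraint. Finally, our constructions give no bound on the Lipschitz constants of the perturbations, and it would be interesting to describe the stable critical points when these constants are required to be small.
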